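# A sharp lower bound for the narrow escape coefficient of a flat cylinder in the limit of small height, with targets for which it diverges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flat cylinder, the mean time for a Brownian particle to reach a patch on the base is a planar search time plus a correction proportional to the volume. For a disk, Reingruber and Holcman found numerically that the coefficient of this correction stays between two positive constants. Here we determine how far this extends to other targets as the height $h$ tends to zero. For every compact target with finitely many components, none of them a point, the lower limit of the coefficient is at least $(\ln 2/\pi^2)M$. For a connected target, $M$ is the Hardy norm of the reciprocal derivative of the exterior conformal map. The bound is the exact limit for finite disjoint unions of quasidisks. Under a lower bound on the area density of the target, the coefficient stays bounded if and only if $M$ is finite. Finally, we give a rectifiable, nearly circular target on which the planar flux is exactly uniform, but whose coefficient diverges at least like a power of $1/h$, and an explicit quasidisk for which it grows at least like $h^{-1/12}$.

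## 1 Introduction

A molecule diffusing in a cellular compartment reacts only after it has found its partner. The mean duration of this search, the narrow escape time (NET), sets the reaction rate [2]. When the three dimensions of the compartment are comparable, the shape of a small absorbing patch enters the leading term only through its electrostatic capacity [2, 3].

Flat compartments, such as the synaptic cleft, behave differently. Consider a reflecting cylinder $V$ of radius $R$ and height $h\ll R$, with an absorbing disk of radius $a\ll R$ at the center of its base. For a uniformly distributed starting point and diffusion constant $D$, Reingruber and Holcman [1] obtained

$$
\tau\approx\frac{|V|}{aD}\,\frac{a_0(h/a)}{\sqrt2}+\frac{R^2}{8D}\Big(4\ln\frac Ra-3\Big).\tag{1}
$$

By truncating an infinite linear system, they found that $a_0/\sqrt2$ falls from $1/4$ to about $0.071$ as $h/a$ decreases to zero.

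However, their expansion relies on rotational symmetry, and they left other arrangements of traps open. The closest later work is that of Clark and Laugesen [4], who studied an equivalent electrostatic problem for general compact sets. In terms of the coefficient $A$ defined below, they proved that $A\ge0$, and that $A=o(1/h)$ as $h\to0$ when the capacity of the target is exhausted by compact subsets of its interior. A formula for the derivative in $h$ is given in [5], and further numerical values for the disk in [6]. To our knowledge, neither the limit nor the boundedness of the coefficient has been determined for general shapes.

Our aim is to find the range of targets for which (1) survives with a bounded coefficient. We call *target* a compact set $K\subset\mathbb C$ with finitely many components, none of them a point. Let $a$ be its logarithmic capacity and $\omega$ its equilibrium measure, which is the hitting distribution of planar Brownian motion from infinity. Its Green function is

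$$
G(x)=\int\ln|x-x'|\,d\omega(x')-\ln a .
$$

With $\tau$ the NET to $K\times\{0\}$, we define

$$
A(K,h)=\lim_{R\to\infty}\frac{D}{|V|}\Big[\tau-\frac{R^2}{8D}\Big(4\ln\frac Ra-3\Big)\Big],\qquad
M(K)=\lim_{y\downarrow0}\frac1{2\pi}\int_{\{G=y\}}|\nabla G|^2ds .\tag{2}
$$

We shall see that both limits exist in $(0,\infty]$. For the disk, $A=a_0/(\sqrt2\,a)$. If $K$ is connected and $\phi$ maps $\{|\zeta|>1\}$ conformally onto its exterior, fixing $\infty$, then $M$ is the Hardy norm $\|1/\phi'\|_{H^1}$.

We call $K$ *thick* if there are $c_K,r_K>0$ such that $|K\cap B(x,r)|\ge c_Kr^2$ for all $x\in K$ and $r\le r_K$. A *quasidisk* is the image of the closed disk under a quasiconformal map of the plane. Quasidisks are thick, and they include all closed Lipschitz Jordan domains.

In the first part of the paper we find the sharp lower bound.

**Theorem 1.** *Let $K$ be a target.*

*(a) We have*

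$$
\liminf_{h\to0}A(K,h)\ \ge\ \frac{\ln2}{\pi^2}\,M(K)\ \ge\ \frac{\ln 2}{\pi^2a}.\tag{3}
$$

*The second inequality is strict unless the unbounded component of $\mathbb C\setminus K$ is the exterior of a disk.*

*(b) If $K$ is thick, then $A(K,h)$ stays bounded as $h\to0$ if and only if $M(K)<\infty$.*

*(c) If each component of $K$ is a quasidisk, or a thick closed Jordan domain with rectifiable boundary, then*

$$
\lim_{h\to0}A(K,h)=\frac{\ln2}{\pi^2}\,M(K),\tag{4}
$$

*whether $M(K)$ is finite or not.*

In particular, the constant estimated in [1] is $\ln2/\pi^2=0.07023\ldots$ Some thickness is needed in (b): a segment is never hit in three dimensions.

For a smooth boundary with $d\omega=\sigma\,ds$, the limit (4) equals $\frac{2\ln2}{\pi}\int\sigma^2ds$, as a formal boundary layer calculation predicts. In the second part we show that this prediction can fail even when $\sigma$ is constant.

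**Theorem 2.** *(a) There are quasidisks $K$, arbitrarily close to the unit disk, whose boundary has length $2\pi$ and whose equilibrium measure is exactly $ds/2\pi$, such that*

$$
A(K,h)\ge c\,h^{-\kappa}
$$

*for some $c,\kappa>0$ depending on $K$ and all small $h$.*

*(b) The function with derivative*

$$
\phi'(\zeta)=\exp\Big(-\frac{12}{11}\sum_{k\ge2}\zeta^{-16^k}\Big)\tag{5}
$$

*maps $\{|\zeta|>1\}$ onto the exterior of a quasidisk $K$ with $A(K,h)\ge c\,h^{-1/12}$ for all small $h$.*

Several ingredients are classical. The edge constant $2\ln2/\pi$ comes from a standard conformal map. Noncircular curves whose harmonic measure is arc length go back to Keldysh and Lavrentiev [7], and we use the construction of Duren, Shapiro and Shields [8] with Kahane's measure [9]. Lacunary maps like (5) were used by Makarov and Rohde to produce large integral means; see [10, Ch. 8]. Halsey and Leibig [11] argued on physical grounds that the fine structure of harmonic measure controls the impedance of a rough electrode. What is new here is the sharp escape time bound without smoothness, the criterion in Theorem 1(b), and the divergence for these targets.

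## 2 Mean time to find a target of general shape in a flat cylinder

We write points of the slab $\mathbb C\times(0,h)$ as $(x,z)$, and denote by $\bar v(x)$ the average of $v(x,z)$ over the height. We set $D=1$. The constants $c,C$ are positive and independent of $h$. They are absolute in Section 2.2 and may depend on $K$ elsewhere.

The function $G$ is continuous and subharmonic, with $\Delta G=2\pi\omega$. It vanishes outside the unbounded component $\Omega$ of $\mathbb C\setminus K$. For standard facts of potential theory and Hardy spaces we refer to [12, 13].

### 2.1 Variational expression for the coefficient

Call $v$ *admissible* if it is Lipschitz on the closed slab, has compact support, and vanishes on $K\times\{0\}$. Put $\mathcal E(v)=\int|\nabla v|^2dx\,dz$. For a positive measure $\nu$ on $K$, define

$$
\|\nu\|^2=\sup_v\Big\{2\int\bar v\,d\nu-\mathcal E(v)\Big\}=\sup_{v\neq 0}\frac{\big(\int\bar v\,d\nu\big)^2}{\mathcal E(v)},\tag{6}
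$$

the suprema being over admissible $v$. The second expression gives the triangle inequality. Replacing $v$ by $|v|$ shows that it suffices to use $v\ge0$.

For finitely many positive measures we also have

$$
\Big\|\sum_j\nu_j\Big\|^2\ge\sum_j\|\nu_j\|^2 .\tag{7}
$$

Indeed, given admissible $v_j\ge0$, the function $v=\max_jv_j$ satisfies $\bar v\ge\bar v_j$ and $\mathcal E(v)\le\sum_j\mathcal E(v_j)$. The supports of the $v_j$ may overlap, which will matter for irregular targets.

We shall now show that $A(K,h)=\|\omega\|^2$. Both sides are infinite if $K\times\{0\}$ is polar in $\mathbb R^3$, so in Section 2.2 we assume that it is not.

### 2.2 Derivation of the NET formula for a wide cylinder

Suppose that $K\subset\overline B(0,\rho)$, $h\le\rho$, and that $\eta=\rho^2/R^2$ is smaller than a suitable absolute constant. Let $\mathcal H$ be the closure in $H^1(V)$ of the admissible functions. The mean first passage time $U\in\mathcal H$ and an auxiliary function $w_R\in\mathcal H$ are determined by

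$$
\int_V\nabla U\cdot\nabla v=\int_Vv,\qquad\int_V\nabla w_R\cdot\nabla v=\int\bar v\,d\omega\qquad(v\in\mathcal H).
$$

The NET $\tau$ is the average of $U$. Put $A_R=\int\bar w_R\,d\omega=\int_V|\nabla w_R|^2$. This is the supremum (6) for $\omega$ with the energy counted only in $V$, so $A_R\ge\|\omega\|^2$.

#### 2.2.1 Influence of the lateral boundary

For $r>\rho$, let $e(r)$ be the energy of $w_R$ in $\{r<|x|<R\}$. The net flux of $w_R$ through the surface $\{|x|=r\}$ is zero. The first positive Neumann eigenvalue of this surface is $r^{-2}$, because $h\le r$. With $c_r$ the mean of $w_R$ on the surface,

$$
e(r)=-\int_{|x|=r}(w_R-c_r)\,\partial_rw_R\le\frac r2\int_{|x|=r}|\nabla w_R|^2=-\frac r2e'(r).
$$

Hence $e(R/2)\le4\eta A_R$.

By the Poincaré inequality, we can interpolate from $w_R$ to a constant in $\{R/2<|x|<R\}$ at an energy cost of at most $Ce(R/2)$. A logarithmic cutoff then brings this constant to zero at arbitrarily small cost. Therefore

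$$
(1-C\eta)A_R\le\|\omega\|^2\le A_R.\tag{8}
$$

#### 2.2.2 Expression for the NET

The function

$$
T_1(x)=\frac{R^2}2\Big[G(x)+\int\ln\Big|1-\frac{x\,\overline{x'}}{R^2}\Big|\,d\omega(x')\Big]-\frac{|x|^2}4
$$

satisfies $-\Delta T_1=1-\pi R^2\omega$ and the Neumann condition at $|x|=R$. It equals $\frac{R^2}2G+O(\rho^2)$ for $|x|\le2\rho$. Its average over $B(0,R)$ is $\frac{R^2}8(4\ln\frac Ra-3)+O(\rho^2)$.

The difference $U-T_1-|V|w_R$ is harmonic, satisfies the reflecting conditions, and is $O(\rho^2)$ on $K\times\{0\}$. The maximum principle gives

$$
U=T_1+|V|w_R+O(\rho^2)\quad\text{in }V.
$$

It follows that

$$
\int_Vw_R=\int_V\nabla U\cdot\nabla w_R=\int\bar U\,d\omega=|V|A_R+O(\rho^2).
$$

Averaging $U$ over $V$ and using (8), we arrive at

$$
\tau=|V|\,\|\omega\|^2\big(1+O(\eta)\big)+\frac{R^2}8\Big(4\ln\frac Ra-3\Big)+O(\rho^2).\tag{9}
$$

Letting $R\to\infty$ shows that the first limit in (2) exists and that $A(K,h)=\|\omega\|^2$.

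#### 2.2.3 Comparison with the planar time at fixed $R$

Lower bounds on $A$ also apply when $R$ is fixed and $h\to0$. Let $T$ be the planar mean first passage time to $K$ in the reflecting disk $B(0,R)$, and let $\tau_0$ be its average. The maximum principle gives $T=T_1+O(\rho^2)$.

Since $G\ge\ln2$ on $\{|x|=2\rho\}$, we have $T\ge\lambda R^2G/2$ there, with $\lambda=1-C\eta$. By superharmonicity of $T$ off $K$, the same holds inside this circle. Thus $T-\lambda R^2G/2+|x|^2/4$ is harmonic off $K$ and has the sub-mean value property at points of $K$. Consequently $1+\Delta T\ge\lambda\pi R^2\omega$.

Now $|V|\tau=\sup_{u\in\mathcal H}\int_V(2u-|\nabla u|^2)$. Inserting $u=T+\lambda|V|v$, with $v\ge0$ admissible, and optimizing over $v$, we obtain

$$
\tau-\tau_0\ge(1-C\eta)^2\,|V|\,A(K,h).\tag{10}
$$

### 2.3 Coordinates along the Green lines

The function $G$ has finitely many critical points in $\Omega$. For small $y_0$, the set $\{0<G<2y_0\}$ therefore consists of one collar around each component of $\mathbb C\setminus\Omega$. Taking $y=G$ and a harmonic conjugate as coordinates, we obtain a conformal parametrization of the collars,

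$$
x=\psi(p+iy),\qquad p\in\Gamma,\quad0<y<2y_0 .
$$

Here $\Gamma$ is a finite union of circles of total length $2\pi$. We take $2y_0$ smaller than the length of each circle.

The boundary values $\gamma(p)=\psi(p+i0)\in K$ exist almost everywhere, and $\omega$ is the image of $dp/2\pi$ under $\gamma$. For $F\subset\Gamma$, we write $\omega_F$ for the image of $1_F\,dp/2\pi$.

Put $\delta(x)=\operatorname{dist}(x,K)$. We have $|\nabla G|\circ\psi=1/|\psi'|$. Koebe's quarter theorem and the Harnack bound $|\nabla G|\le2G/\delta$ give

$$
\tfrac14\,y|\psi'|\le\delta\circ\psi\le2y|\psi'|\qquad(0<y\le y_0).\tag{11}
$$

The function $f=|\nabla G|$ is subharmonic in $\Omega$, with $f=O(|x|^{-1})$ and $\nabla f=O(|x|^{-2})$ at infinity. Green's formula yields

$$
m(y):=\frac1{2\pi}\int_\Gamma\frac{dp}{|\psi'(p+iy)|}=\frac1{2\pi}\int_{\{G=y\}}f^2ds=\frac1{2\pi}\int_{\{G>y\}}(G-y)\,\Delta f .
$$

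So $m(y)$ increases as $y\downarrow0$, and

$$
M(K)=\frac1{2\pi}\int_\Omega G\,\Delta f.\tag{12}
$$

The function $fe^G$ is locally the modulus of a holomorphic function on $\Omega\cup\{\infty\}$, and it equals $1/a$ at infinity. By subharmonicity, its mean $e^ym(y)$ is at least $1/a$ and increases as $y\downarrow0$. Hence $M\ge1/a$.

Equality forces $fe^G$ to be harmonic, and therefore constant. Then $G$ has no critical point, so $\Omega\cup\{\infty\}$ is simply connected. Its conformal map has $|\phi'|\equiv a$, so $\Omega$ is the exterior of a disk. This proves the second inequality of (3) with its equality case.

### 2.4 Comparison of the coefficient with the planar energy near the target

From now on, $h$ is so small that $G<y_0$ on $\{\delta\le h\}$ and every component of $K$ has diameter larger than $6h$. Define

$$
\ell_h(p)=\big|\{y\in(0,y_0):\delta(\psi(p+iy))<h\}\big|,\qquad
Q(h)=\int_\Gamma\ell_h\,dp=\int_{\{\delta<h\}}|\nabla G|^2dx .
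$$

Let $\{x_j\}$ be a maximal $h$-separated subset of $K$. The disks $B(x_j,2h)$ cover $\{\delta<h\}$, and the disks $B(x_j,7h)$ have bounded overlap.

#### 2.4.1 Estimate from below

Let $x\in K$ and $r=3h$. In $B(x,2r)$, write $G=G_1-P$, where $G_1\ge0$ is harmonic and $P$ is the Green potential of $\omega$. The Green kernel is at most $\ln(4r/|x'-x''|)$.

The set $K\cap\overline B(x,r)$ meets every circle about $x$ of radius at most $r$, so its capacity is at least $r/4$. Its equilibrium measure $\mu$ therefore has Green potential at most $\ln16$. Since $G_1=P$ on $K$, Harnack's inequality and Fubini's theorem give the standard estimate

$$
\sup_{B(x,r)}G\le9\int G_1\,d\mu=9\int P\,d\mu\le9\ln16\;\omega(B(x,2r)).
$$

Put $q_j=\omega(B(x_j,6h))$. Caccioppoli's inequality for the nonnegative subharmonic function $G$ now gives $Q(h)\le C\sum q_j^2$.

Choose $h^{-1}$-Lipschitz cutoffs $\chi_j\ge0$ that equal $1$ on $B(x_j,6h)$ and vanish outside $B(x_j,7h)$. The admissible function $v=(z/h)\sum q_j\chi_j$ satisfies

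$$
\int\bar v\,d\omega\ge\tfrac12\sum q_j^2,\qquad\mathcal E(v)\le Ch\sum q_j^2 .
$$

By (6), every target satisfies

$$
A(K,h)\ge c\,Q(h)/h.\tag{13}
$$

#### 2.4.2 Estimate from above for a thick target

Let $K$ be thick, $h\le r_K$, and $v$ admissible. On each cylinder $B(x_j,2h)\times(0,h)$, the function $v$ vanishes on a part of the base of area at least $c_Kh^2$. The trace and Poincaré inequalities give $\int v^2\le Ch^2\int|\nabla v|^2$ on that cylinder. Summing over $j$, we find that $u=(1-\delta/h)^+\,\bar v$ satisfies

$$
\int_{\mathbb C}|\nabla u|^2dx\le C\,\mathcal E(v)/h .
$$

Along almost every Green line, $u\circ\psi$ goes from $\bar v(\gamma(p))$ at $y=0$ to $0$ at $y=y_0$. It vanishes outside a set of length $\ell_h(p)$. Hence

$$
|\bar v(\gamma(p))|^2\le\ell_h(p)\int_0^{y_0}|\partial_y(u\circ\psi)|^2dy .
$$

We take square roots and integrate over a measurable set $F\subset\Gamma$. The Cauchy–Schwarz inequality and the conformal invariance of the Dirichlet integral give

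$$
\|\omega_F\|^2\le\frac Ch\int_F\ell_h\,dp,\tag{14}
$$

with $C$ independent of $F$. In particular, $A(K,h)$ is comparable to $Q(h)/h$ for a thick target.

## 3 Behavior of the coefficient in the limit of small height

### 3.1 Boundedness and the condition $M<\infty$

Choose a smooth function $0\le\chi\le1$ that vanishes on $\{\delta\le h/2\}$ and equals $1$ on $\{\delta\ge h\}$, with $|\nabla\chi|\le C/h$ and $|\Delta\chi|\le C/h^2$. By (11), $G\le4hf$ on $\Omega\cap\{\delta<h\}$. Integration by parts gives

$$
\int_\Omega\chi G\,\Delta f=\int_\Omega f\,(2\nabla\chi\cdot\nabla G+G\Delta\chi)\,dx\le C\,Q(h)/h .
$$

By Fatou's lemma, (12) and (13), we obtain $\liminf A\ge cM$. Thus $A\to\infty$ whenever $M=\infty$, and all of Theorem 1 holds in that case.

For the rest of the proof we assume that $M<\infty$. On each collar, $1/\psi'$ is a holomorphic function on an annulus with bounded $L^1$ means. By its Laurent expansion, it is the sum of an $H^1$ function and a function holomorphic across $\Gamma$. The Hardy–Littlewood maximal theorem gives

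$$
N(p):=\sup_{0<y\le y_0}|\psi'(p+iy)|^{-1}\in L^1(\Gamma).
$$

By the theorems of Fatou and Privalov, $\psi'$ has a finite nonzero nontangential limit $\psi'(p)$ at almost every $p$. We call such points *regular*. By dominated convergence,

$$
M=\frac1{2\pi}\int_\Gamma\frac{dp}{|\psi'(p)|}.\tag{15}
$$

From (11) we have $\ell_h\le4hN$. For a thick target and small $h$, (14) becomes

$$
\|\omega_F\|^2\le C\int_FN\,dp .\tag{16}
$$

Taking $F=\Gamma$ proves Theorem 1(b).

### 3.2 Boundary layer at a straight edge

On the strip $(t,z)\in\mathbb R\times(0,1)$, consider

$$
Y(t,z)=\frac2\pi\operatorname{Re}\operatorname{arccosh}e^{\pi(t+iz)/2},\qquad Z=Y-t^+,\qquad c_0=\frac{2\ln2}\pi .
$$

The function $Y$ is harmonic, vanishes on $\Sigma=(-\infty,0]\times\{0\}$, and has zero normal derivative on the rest of the boundary. The function $Z$ is continuous and has finite energy. It tends to $0$ as $t\to-\infty$ and to $c_0$ as $t\to+\infty$, and $|\nabla Z|\le Ce^{-\pi|t|/2}$ for $|t|\ge1$. Since $\bar Z$ is affine for $t\ge0$, we have $\bar Z(0)=c_0$.

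For a compactly supported Lipschitz function $w$ vanishing on $\Sigma$, we have $\int\nabla Y\cdot\nabla w=0$. Therefore

$$
\int\nabla Z\cdot\nabla w=\bar w(0).\tag{17}
$$

We draw two consequences, for a given $\varepsilon\in(0,c_0)$.

First, let $W$ be the function $(Z(t-\alpha,z)-\alpha)^+$, cut off linearly between $t=1/\alpha$ and $t=2/\alpha$. It is Lipschitz and compactly supported, and it vanishes on $(-\infty,\alpha]\times\{0\}$. As $\alpha\downarrow0$, we have $\nabla W\to\nabla Z$ in $L^2$ and $\bar W(0)\to c_0$. So (17) gives $\int|\nabla Z|^2=c_0$, and we can fix $\alpha>0$ such that

$$
2\bar W(0)-\int|\nabla W|^2\ge c_0-\varepsilon.\tag{18}
$$

Second, let $w$ be Lipschitz on $[-L,L]\times[0,1]$, with $L\ge2$, and let it vanish on $[-L,0]\times\{0\}$. Then $\|w\|_2\le CL\|\nabla w\|_2$. Applying (17) to $\min(1,L-|t|)\,w$ gives

$$
|\bar w(0)|\le\big(\sqrt{c_0}+CLe^{-\pi L/2}\big)\|\nabla w\|_2 .
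$$

For $L$ large enough, depending only on $\varepsilon$, it follows that

$$
\bar w(0)^2\le(c_0+\varepsilon)\int_{-L}^L\int_0^1|\nabla w|^2dz\,dt.\tag{19}
$$

This inequality is unchanged when both variables are scaled by $h$.

### 3.3 Lower bound for every target

Fix $L>0$, and divide $\Gamma$ into arcs $I$ of length $(L+o(1))h$. Let $g_h$ be the function equal to $\|\omega_I\|^2/|I|$ on each $I$. By (7),

$$
A(K,h)\ge\int_\Gamma g_h\,dp.\tag{20}
$$

We estimate $g_h$ at a regular point $p_0$. Put $b=|\psi'(p_0)|$, and introduce the stretched Cartesian coordinates

$$
s+it=\frac{b\,(x-\gamma(p_0))}{h\,\psi'(p_0)} .
$$

In these coordinates, $\psi(p_0+h\xi)$ becomes a map $\Psi_h(\xi)$. By regularity, $\Psi_h(\xi)\to b\xi$ locally uniformly in $\{\operatorname{Im}\xi>0\}$. This has two consequences.

(i) Every compact subset of $\{t>0\}$ is disjoint from $K$ for small $h$, by Hurwitz's theorem.

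(ii) The boundary values of $\Psi_h$ converge to $b\xi$ in measure on every bounded real interval $J$. To see this, let $\Lambda(\xi)$ be the spherical length of $\Psi_h(\xi+i(0,\vartheta))$. Since $\Psi_h$ is injective, the Cauchy–Schwarz inequality gives $\int_J\Lambda^2d\xi\le4\pi\vartheta$ for small $h$. We combine this with uniform convergence on $J+i\vartheta$, and let $\vartheta\to0$.

The arc $I$ containing $p_0$ has the form $p_0+hJ_h$, where $0\in J_h$ and $|J_h|\to L$. With $W$ from (18), put

$$
\beta(s)=\min\{1,\operatorname{dist}(s,\mathbb R\setminus bJ_h)\},\qquad\sigma=\frac1{2\pi b},\qquad v=\sigma\,\beta(s)\,W(t,z/h).
$$

On the base $z=0$, the support of $v$ lies in a fixed compact subset of $\{t\ge\alpha\}$. By (i), $v$ is admissible for small $h$. By (ii) and a change of variables,

$$
\int\bar v\,d\omega_I=h\sigma^2\Big(\bar W(0)\int\beta\,ds+o(1)\Big),\qquad
\mathcal E(v)=h\sigma^2\Big(\int\beta^2\int|\nabla W|^2+\int\beta'^2\int W^2\Big).
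$$

Here $\int\beta\ge b|J_h|-1$, $\int\beta^2\le b|J_h|$ and $\int\beta'^2\le2$. From (6) and (18),

$$
\liminf_{h\to0}g_h(p_0)\ge\frac1{4\pi^2}\Big(\frac{c_0-\varepsilon}b-\frac{C_W}{Lb^2}\Big)^+,
$$

where $C_W$ depends only on $W$.

We apply Fatou's lemma in (20), let $L\to\infty$ by monotone convergence, and then let $\varepsilon\to0$. With (15), this gives

$$
\liminf_{h\to0}A(K,h)\ge\frac{c_0}{2\pi}M=\frac{\ln2}{\pi^2}M .
$$

This completes the proof of Theorem 1(a).

### 3.4 Matching upper bound for quasidisks and thick rectifiable targets

Let $K$ be as in Theorem 1(c). Then $K$ is thick and $\Omega=\mathbb C\setminus K$. The map $\psi$ extends homeomorphically to $\Gamma$, with $\gamma(\Gamma)=\partial K$. By Schwarz reflection, near each component $\psi$ is the exterior conformal map of that component, composed with a map that is conformal across $\Gamma$.

At almost every regular point we have the unrestricted expansion

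$$
\psi(p+\xi)=\gamma(p)+\psi'(p)\,\xi+o(|\xi|),\qquad\operatorname{Im}\xi\ge0.\tag{21}
$$

For a rectifiable Jordan curve, this is the classical differentiability of the conformal map, relative to the closed disk, at almost every boundary point [10, Ch. 6]. For a quasidisk, $\psi$ extends quasiconformally across $\Gamma$. The extended maps $\Psi_h$ then form a normal family, and each limit equals $b\xi$ on the closed upper half-plane. This gives (21).

Since $\psi^{-1}$ is continuous up to $\partial K$, all points of $\Omega$ near $\gamma(p)$ are described by (21). Hence $K$ contains a truncated cone with vertex $\gamma(p)$ and axis $-i\psi'(p)$.

Fix $\varepsilon$. For $b\in(\mathbb Q+i\mathbb Q)\setminus\{0\}$ and a large integer $k$, consider the closed set of points $p$ such that

$$
|\gamma(p')-\gamma(p)-b(p'-p)|\le\varepsilon|b|\,|p'-p|\quad\text{for }|p'-p|\le\frac1k,\qquad
\gamma(p)-\frac{ib}{|b|}\Big[0,\frac1k\Big]\subset K.\tag{22}
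$$

These countably many sets cover almost all of $\Gamma$. We can therefore choose disjoint compact sets $F_1,\dots,F_n$ with the following properties. Each $F_j$ satisfies (22) for some $(b_j,k_j)$ and lies in an arc of length at most $1/k_j$. The remainder $F_0=\Gamma\setminus\bigcup_{j\ge1}F_j$ satisfies $\int_{F_0}N\le\varepsilon$.

Since $|\psi'|\le(1+\varepsilon)|b_j|$ almost everywhere on $F_j$, (15) gives

$$
\sum_{j\ge1}\frac{|F_j|}{|b_j|}\le2\pi(1+\varepsilon)M.\tag{23}
$$

The compact sets $\gamma(F_j)$, $j\ge1$, have disjoint neighborhoods $O_j$. Let $v$ be admissible, and let $\mathcal E_j$ be its energy in $O_j\times(0,h)$. Slice this region by the vertical planes $\operatorname{Re}(x\bar b_j)/|b_j|=s$, and let $e_j(s)$ be the integral of $|\nabla v|^2$ over a slice.

For $p\in F_j$, put $s_j(p)=\operatorname{Re}(\gamma(p)\bar b_j)/|b_j|$, and take $L$ as in (19). For small $h$, the slice through $\gamma(p)$ contains the rectangle of width $2Lh$ centered above $\gamma(p)$. By (22), $v$ vanishes on one half of its lower side. So (19) gives

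$$
\bar v(\gamma(p))^2\le(c_0+\varepsilon)\,e_j(s_j(p))\quad\text{for almost every }p\in F_j.
$$

Also by (22), $|s_j(p)-s_j(p')|\ge(1-\varepsilon)|b_j||p-p'|$ on $F_j$. Therefore

$$
\int_{F_j}\bar v(\gamma(p))^2dp\le\frac{c_0+\varepsilon}{(1-\varepsilon)|b_j|}\,\mathcal E_j .
$$

The Cauchy–Schwarz inequality, (23) and $\sum\mathcal E_j\le\mathcal E(v)$ now yield

$$
\|\omega_{\Gamma\setminus F_0}\|^2\le\frac{(c_0+\varepsilon)(1+\varepsilon)}{2\pi(1-\varepsilon)}\,M .
$$

For the remainder, (16) gives $\|\omega_{F_0}\|^2\le C\varepsilon$. We use the triangle inequality, let $h\to0$, and then let $\varepsilon\to0$. The result is $\limsup A\le c_0M/2\pi$, which proves Theorem 1(c).

### 3.5 Explicit values for polygons and for a ring of traps

For a regular $n$-gon of capacity $a$, we have $\phi'(\zeta)=a(1-\zeta^{-n})^{2/n}$. Formula (4) gives

$$
\lim_{h\to0}aA(K,h)=\frac{\ln2}{\pi^2}\,\frac1{2\pi}\int_0^{2\pi}|1-e^{i\theta}|^{-2/n}d\theta .
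$$

This is approximately $0.103$ for the triangle and $0.083$ for the square, against $0.070$ for the disk.

For $r>a$, the set $\{|x^n-r^n|\le a^n\}$ consists of $n$ smooth traps arranged on a ring and has capacity $a$. On its boundary $|\nabla G|=|x|^{n-1}/a^n$, so

$$
\lim_{h\to0}aA(K,h)=\frac{\ln2}{\pi^2}\,\frac1{2\pi}\int_0^{2\pi}\big|(r/a)^n+e^{i\theta}\big|^{1-1/n}d\theta .
$$

### 3.6 Analogy with a charged plate between insulating walls

Reflection in the base turns $K$ into a conductor in the middle of an insulated slab of thickness $2h$, which is the setting of [4]. Suppose $A<\infty$, and let $v$ be the maximizer of (6) for $\omega$, in the energy completion of the admissible functions. Green's formula for $v$ and $G$ shows that $v\to A$ at infinity.

The equilibrium potential of [4] is $E_K(h)-G/h-2\pi v$, where $E_K(h)$ is the slab energy. It is normalized to equal $h^{-1}\ln(1/|x|)+o(1)$ at infinity. Hence $E_K(h)=h^{-1}\ln(1/a)+2\pi A(K,h)$. For the targets of Theorem 1(c) with $M<\infty$, we obtain the term that follows the leading order found in [4, Theorem 3.3]:

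$$
E_K(h)=\frac1h\ln\frac1a+\frac{2\ln2}\pi\,M(K)+o(1).
$$

## 4 Targets for which the coefficient diverges

We construct the targets from their exterior maps, using Becker's criterion [14]. It states the following. Let $\phi(\zeta)=a\zeta+O(1)$, with $a\neq0$, be holomorphic in $1<|\zeta|<\infty$, and suppose that

$$
\sup_{|\zeta|>1}\,(|\zeta|^2-1)\Big|\frac{\zeta\phi''(\zeta)}{\phi'(\zeta)}\Big|<1.\tag{24}
$$

Then $\phi$ is injective and extends quasiconformally to the plane. The complement of its image is thus a quasidisk $K$.

In this situation $\psi(p+iy)=\phi(e^{y-ip})$. For small $y_1$, (11) gives the implication

$$
|\phi'(e^{y-ip})|\le\lambda\ \text{ on }F\times(y_1,2y_1)\quad\Longrightarrow\quad Q(5\lambda y_1)\ge y_1|F|.\tag{25}
$$

Since $Q$ is nondecreasing, a power lower bound on $Q$ along a geometric sequence of heights holds for all small heights, up to a constant.

### 4.1 A rectifiable target with uniform planar flux

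We recall Kahane's measure [9]. Start with the density $X_0=1$ on the circle. To pass from $X_n$ to $X_{n+1}$, divide each of the $4^n$ arcs of generation $n$ into four equal parts. Where $X_n>0$, add $-1,+1,+1,-1$ on these parts. Where $X_n=0$, add nothing.

Under normalized length $\mathbb P$, the sequence $X_n$ is a simple random walk stopped at $0$. The measures $X_n\,d\theta/2\pi$ converge to a singular probability measure $\mu$. It satisfies $|\mu(I)-\mu(I')|\le C|I|$ for adjacent arcs of equal length [9]. By [8], this condition implies that

$$
H(\xi)=\int\frac{e^{i\theta}+\xi}{e^{i\theta}-\xi}\,d\mu(\theta)\qquad\text{satisfies}\qquad|H'(\xi)|\le\frac{C_H}{1-|\xi|}\quad(|\xi|<1).
$$

Let $\phi$ be the odd function with

$$
\phi'(\zeta)=\exp\big(-\varepsilon H(\zeta^{-2})\big).
$$

The left side of (24) is at most $2\varepsilon C_H$, so for small $\varepsilon>0$ we obtain a quasidisk $K$.

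Since $\mu$ is positive and singular, $|\phi'|\le1$, and $|\phi'|=1$ almost everywhere on the circle. Thus $\phi(e^{i\theta})$ parametrizes $\partial K$ by arc length, and $d\omega=ds/2\pi$. The mean of $|\phi'-1|^2$ over the circle is $2-2e^{-\varepsilon}$. Hence $\phi(e^{i\theta})\to e^{i\theta}$ uniformly as $\varepsilon\to0$.

We now estimate $Q$. For $4^{-n}<y<2\cdot4^{-n}$, the lower bound for the Poisson kernel on an arc of generation $n$ gives

$$
\operatorname{Re}H(e^{-2y+2ip})\ge c_1X_n(2p),
$$

with an absolute constant $c_1>0$. Put $s=c_1\varepsilon/2$, which we may assume is less than $1/2$. Let $k$ be the least integer that is at least $sn$ and has the parity of $n$. The ballot theorem and Stirling's formula give, for large $n$,

$$
\mathbb P(X_n\ge sn)\ge\frac kn\binom n{(n+k)/2}2^{-n}\ge e^{-s^2n}.
$$

The last step uses $\frac{1+s}2\ln(1+s)+\frac{1-s}2\ln(1-s)\le s^2\ln2<s^2$.

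We apply (25) with $F=\{p:X_n(2p)\ge sn\}$, $y_1=4^{-n}$ and $\lambda=e^{-2s^2n}$. For $h_n=5\cdot4^{-n}e^{-2s^2n}$, this gives $Q(h_n)/h_n\ge e^{s^2n}$. By (13),

$$
A(K,h)\ge c\,h^{-\kappa},\qquad\kappa=\frac{s^2}{\ln4+2s^2},
$$

for all small $h$. This proves Theorem 2(a).

### 4.2 A target with an explicit rate of divergence

The function defined by (5) satisfies (24), as we check in the Appendix. Put $S_m(\theta)=\sum_{k=0}^{m-1}\cos(16^k\theta)$. The power series $\prod_{k<m}\exp(\xi^{16^k}/2)$ is a product of series with nonnegative coefficients. Parseval's identity therefore gives

$$
\frac1{2\pi}\int_0^{2\pi}e^{S_m}d\theta\ge\Big(\sum_{i\ge0}\frac1{4^i\,i!^2}\Big)^m\ge\Big(\frac{81}{64}\Big)^m .
$$

Note that $81/64>16^{1/12}$, since $81^3=531441>524288=2\cdot64^3$.

On each of the $16^m$ equal arcs of generation $m$, the oscillation of $S_m$ is at most $2\pi/15<1$. Group these arcs by the integer part $j\in[-m,m]$ of the minimum of $S_m$. Some group occupies a fraction $q$ of the circle with $(2m+1)\,q\,e^{j+2}\ge(81/64)^m$. We fix $m$ so large that this implies

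$$
q\,e^{j}\ge16^{m/12}.
$$

In particular $j>0$.

We have $S_{nm}(\theta)=\sum_{i<n}S_m(16^{im}\theta)$, and successive blocks of $m$ digits of $\theta/2\pi$ in base $16$ are independent. Hence $S_{nm}\ge nj$ on a fraction at least $q^n$ of the circle.

For $16^{-nm}<y<2\cdot16^{-nm}$ and $\zeta=e^{y-ip}$, we have

$$
\operatorname{Re}\sum_{k\ge2}\zeta^{-16^k}=S_{nm}(256p)+O(1),
$$

uniformly in $n$. So (25) applies with $\lambda=Ce^{-12nj/11}$. For $h_n=5C\,16^{-nm}e^{-12nj/11}$, we obtain

$$
Q(h_n)\ge16^{-nm}q^n\ge16^{-11nm/12}e^{-nj}=c\,h_n^{11/12}.
$$

Together with (13), this proves Theorem 2(b).

### 4.3 A limit on the rate of divergence

For a thick target, the divergence cannot be much faster. Suppose that $m(y)=O(y^{-\beta})$ with $\beta>0$. By (11) and Chebyshev's inequality, for $0<y_1<y_0$,

$$
Q(h)\le2\pi y_1+8\pi h\int_{y_1}^{y_0}\frac{m(y)}y\,dy\le C\big(y_1+hy_1^{-\beta}\big).
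$$

Taking $y_1=h^{1/(1+\beta)}$ and using (14), we get $A=O(h^{-\beta/(1+\beta)})$.

Since $\psi$ is bounded and univalent on small half-disks along $\Gamma$, the universal bounds on the integral means of $1/|\psi'|$ apply. That of Hedenmalm and Shimorin [15] allows every $\beta>0.403$, so $A=O(h^{-0.29})$ for every thick target. The recent preprint [16] allows $\beta=1/4$, which improves this to $O(h^{-1/5})$.

## 5 Discussion and conclusion

We have extended the flat cylinder formula (1) to targets of general shape with finitely many components. In the resulting expression (9), the planar term depends on the target only through its logarithmic capacity. For finite disjoint unions of quasidisks, the coefficient of the volume tends to $(\ln2/\pi^2)M(K)$ as $h\to0$. This covers several non-concentric traps, a case left open in [1], in the regime where the height is small compared with each trap.

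The range of values found in [1] for the disk extends in one direction only. No target of capacity $a$ has a lower limit below $\ln2/(\pi^2a)$, and the disk attains this value. There is no corresponding upper bound. The target of Section 4.1 has the same perimeter and the same planar flux density as the unit disk, and is as close to it as we wish. Yet by (10), in any fixed and sufficiently wide cylinder, its escape time exceeds the planar time by at least $ch^{1-\kappa}$. No formula with a correction of order $h$ can hold for it.

The reason is visible in (13) and (14). The particle feels the planar field throughout a layer of width $h$ around the target. When $1/\phi'$ is not in $H^1$, the energy in this layer is not controlled by the boundary values of the field.

Our results are asymptotic, and the divergence in the examples is slow. They delimit the validity of (1), but do not imply a large error at synaptic dimensions. We have not treated targets with infinitely many components, nor the rate of convergence in (4).

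## Appendix: Becker's criterion for the map (5)

Write $|\zeta|=e^y$ and $n_k=16^k$. For $k\ge2$ we have $n_k-2\ge\frac{127}{128}n_k$. Since $e^{2y}-1\le2ye^{2y}$,

$$
(|\zeta|^2-1)\Big|\frac{\zeta\phi''}{\phi'}\Big|\le\frac{24}{11}\sum_{k\ge2}n_ky\,e^{-(n_k-2)y}\le\frac{24}{11}\cdot\frac{128}{127}\sum_{k\in\mathbb Z}t_ke^{-t_k},\qquad t_k=\frac{127}{128}\,16^ky .
$$

One of the numbers $t_k$, say $t$, lies in $[1/4,4]$. The smaller ones contribute at most $t/15$. The larger ones contribute at most $0.074$, and at most $0.003$ if $t\ge1/2$.

The function $te^{-t}+t/15$ is at most $0.337$ on $[1/4,1/2]$, where it increases. It is at most $0.446$ on $[1/2,4]$. To check this, use the tangent at $t=5/4$ on the concave part $[1/2,2]$, and the endpoint values on the convex part $[2,4]$.

In both cases the sum is less than $0.45$. Since $\frac{24}{11}\cdot\frac{128}{127}\cdot0.45<0.99$, condition (24) holds.
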